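\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\cA}{\bm{\mathcal{A}}}
\newcommand{\cL}{\bm{\mathcal{L}}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}[1]{\mathbf{H}^{(#1)}}
\newcommand{\WW}[1]{\mathbf{W}^{(#1)}}
\newcommand{\TT}[1]{\bm{\Theta}^{(#1)}}
\newcommand{\XX}[1]{\mathbf{X}^{(#1)}}
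\newcommand{\YY}[1]{\mathbf{Y}^{(#1)}}

\title{The Energy Bound for Adaptive Initial Residual Connections:\\
A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initial residual connections feed the input features into every layer of a graph neural network in order to counter oversmoothing. The main theorem of Shirzadi, Safarpoor Dehkordi and Zehmakan asserts an explicit positive lower bound on the Dirichlet energy when each node has its own residual strength. That theorem cannot be proved as stated, because it is false: on a single edge, all of its hypotheses can hold while the energy tends to zero. We prove a corrected theorem in a few lines. For arbitrary residual strengths, an estimate on one layer gives a sharp lower bound that does not depend on the depth. On a connected graph, this bound is positive for every input of rank at least two. For strengths that are constant on connected components, we recover the original constant in the deep limit, with an explicit bound at every depth. When the adjacency matrix is invertible, these are the only strengths for which the original constant is valid for all inputs and weights.
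\end{abstract}

\section{Introduction}

A graph neural network (GNN) computes node embeddings by repeatedly averaging over neighborhoods. After many layers the embeddings can become indistinguishable. This effect is called oversmoothing~\cite{li,oono}, and it is often measured by the decay of the Dirichlet energy $\En$~\cite{cai}. An initial residual connection (IRC) opposes it by mixing the input $\HH0$ into every layer~\cite{appnp,gcnii}.

Shirzadi, Safarpoor Dehkordi and Zehmakan~\cite{ssz} study \emph{adaptive} IRC, in which the mixing proportions depend on the node and form a diagonal matrix $\La$. Their main result~\cite[Theorem~2]{ssz} states that, under hypotheses recalled below, the embeddings satisfy
\begin{equation}\label{claim}
\En(\HH{\ell+1})\ \ge\ C\,\En(\HH0)\ >\ 0,
\end{equation}
with the constant $C$ given in~\eqref{constants}. Their argument passes through two singular value decompositions, a recursion unrolled over all layers, and a geometric series. It also infers $\En(\La\bZ)\ge\lambda_{\min}^2\En(\bZ)$ from the corresponding inequality for the Euclidean norm~\cite[Corollary~1]{ssz}. This inference is invalid, since rescaling the nodes by different factors can turn a signal of positive energy into one of zero energy. The statement~\eqref{claim} fails along with it, so we do not prove it in its printed generality. Our contributions are the following.

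\begin{itemize}
\item \textbf{A Short Proof for All Residual Strengths}: Theorem~\ref{main}(a) bounds the energy of every layer from below by a fixed multiple of $\En((\bI-\La)\HH0)$. The proof inspects a single layer. It needs no recursion, no spectral information on the adjacency matrix, and no bound on the aggregation weights.
\item \textbf{The Original Constant}: Theorem~\ref{main}(b) recovers $C$ when $\La$ is constant on connected components, which includes static IRC with activation functions. More generally, it does so whenever the faulty inequality happens to hold.
\item \textbf{Necessity of the Corrections}: Section~\ref{sec:counter} gives a counterexample for each change made to~\eqref{claim}. It also shows that, with bounded weights and an activation fixing zero, the energy cannot converge to zero even when the bound in~(a) vanishes.
\end{itemize}

\subsection{Preliminaries}

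Let $G$ be an undirected graph on $\{1,\dots,n\}$ with nonnegative weight matrix $\mathbf{A}=(a_{ij})$ and positive degrees $d_i=\sum_j a_{ij}$. Self-loops are allowed. Put
\[
\bD=\operatorname{diag}(d_1,\dots,d_n),\qquad \cA=\bD^{-1/2}\mathbf{A}\bD^{-1/2},\qquad \cL=\bI-\cA .
\]
We use the standard facts that $\|\cA\|_2=1$ and that the spectrum of $\cL$ lies in $[0,2]$. The null space of $\cL$ consists of the vectors $\vf$ for which $f_i/\sqrt{d_i}$ is constant on each connected component, so its dimension is the number of components.

For a nonzero matrix $\bM$, let $\Ran(\bM)$ be its column space and $\sigma_r(\bM)=\sigma_r(\bM^\top)$ its smallest nonzero singular value. The space $\Ran(\bM)$ has an orthonormal basis of eigenvectors of $\bM\bM^\top$ with eigenvalues at least $\sigma_r^2(\bM)$. Hence
\begin{equation}\label{sv}
\|\mathbf{x}^\top\bM\|_2\ \ge\ \sigma_r(\bM)\,\|\mathbf{x}\|_2\qquad\text{for all }\mathbf{x}\in\Ran(\bM).
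\end{equation}

\subsection{Adaptive Initial Residual Connection}

Fix $\La=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with entries in $(0,1)$, the smallest being $\lambda_{\min}$ and the largest $\lambda_{\max}$. The model of~\cite{ssz} is $\HH{\ell+1}=\sigma(\XX\ell+\YY\ell)$ for $\ell\ge0$, where
\[
\XX\ell=\La\cA\HH\ell\WW\ell,\qquad \YY\ell=(\bI-\La)\HH0\TT\ell .
\]
The activation $\sigma$ acts entrywise, and $\WW\ell,\TT\ell$ are nonzero weight matrices of compatible sizes. We call $\La$ \emph{locally constant} if $\lambda_i=\lambda_j$ whenever $a_{ij}>0$. Static IRC, where $\La$ is a multiple of $\bI$, is the main example.

\subsection{Related Works}

\paragraph{Oversmoothing.}
Oono and Suzuki~\cite{oono} proved exponential oversmoothing for graph convolutional networks with small enough weights. Cai and Wang~\cite{cai} simplified the analysis by bounding from above the effect of each operation on the energy. Zhou et al.~\cite{zhou} gave the corresponding lower bound for a linear layer, and Lemma~\ref{linear} is a version of it for singular matrices. Lemma~\ref{leaky} is the argument of~\cite[Lemma~3.3]{cai} with the inequality reversed. Wang et al.~\cite{wang} proved the analogous bound for the distance to the null space of $\cL$.

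\paragraph{Residual Connection.}
Chen et al.~\cite{chen} used the multiplicative ergodic theorem to compare oversmoothing rates with and without residual connections.

\paragraph{Initial Residual Connection.}
Scholkemper et al.~\cite{scholkemper} showed that static IRC prevents collapse in linearized networks with random weights. Navuluru et al.~\cite{navuluru} also give an energy floor for initial residuals. For hyperbolic networks, Xue et al.~\cite{xue} argue for such a floor by isolating the contribution of the input, which is also the idea behind Theorem~\ref{main}(a). The closest work is~\cite{ssz} itself. From it we take the model, the hypotheses, the first inequality in~\eqref{key}, and the form of the recursion~\eqref{rec}. We know of no other proof or earlier correction of its main theorem. We do not use or discuss its separate result on rank.

\section{Theoretical Foundations}

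We first prove the corrected energy bound, Theorem~\ref{main}. We then compare it with the original statement and proof.

\subsection{Dirichlet Energy}

\begin{definition}[Dirichlet Energy]
For a matrix $\bZ$ with rows $\mathbf{z}_1,\dots,\mathbf{z}_n$, let
\begin{equation}\label{energy}
\En(\bZ)=\operatorname{tr}(\bZ^\top\cL\bZ)=\|\cL^{1/2}\bZ\|_F^2
=\frac12\sum_{i,j}a_{ij}\Big\|\frac{\mathbf{z}_i}{\sqrt{d_i}}-\frac{\mathbf{z}_j}{\sqrt{d_j}}\Big\|_2^2 .
\end{equation}
\end{definition}

The edge sum in~\cite{ssz} has $1+d_i$ in place of $d_i$. That is~\eqref{energy} for the graph with unit self-loops added, so both conventions are covered.

\begin{lemma}\label{linear}
\emph{(i)} If the rows of $\bZ$ lie in $\Ran(\bM)$, then $\En(\bB\bZ\bM)\ge\sigma_r^2(\bM)\,\En(\bB\bZ)$ for every $\bB\in\mathbb{R}^{n\times n}$.

\emph{(ii)} If the columns of $\bZ$ lie in $\Ran(\cA)$, then $\En(\cA\bZ)\ge\sigma_r^2(\cA)\,\En(\bZ)$.
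\end{lemma}

\begin{proof}
For (i), apply~\eqref{sv} to the rows of $\cL^{1/2}\bB\bZ$, which are linear combinations of the rows of $\bZ$. For (ii), note that $\cL^{1/2}$ commutes with the symmetric matrix $\cA$ and so preserves $\Ran(\cA)$. Apply~\eqref{sv} with $\bM=\cA$ to the columns of $\cL^{1/2}\bZ$.
\end{proof}

The following three properties are assumed in~\cite[Theorem~2]{ssz}. The third spells out the hypothesis of~\cite[Corollary~1]{ssz} for the two terms to which that corollary is applied.

\begin{property}\label{p1}
There is $\alpha>0$ with $\En(\sigma(\vf))\ge\alpha^2\En(\vf)$ for all $\vf\in\mathbb{R}^n$.
\end{property}

\begin{property}\label{p2}
$\operatorname{tr}\big((\XX\ell)^\top\cL\YY\ell\big)\ge0$ for all $\ell$.
\end{property}

\begin{property}\label{p3}
For all $\ell$, the rows of $\HH0$ lie in $\Ran(\TT\ell)$, the rows of $\HH\ell$ lie in $\Ran(\WW\ell)$, and the columns of $\HH\ell$ lie in $\Ran(\cA)$.
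\end{property}

\begin{lemma}\label{leaky}
The leaky ReLU $\sigma(x)=\max(x,\alpha x)$ with $0<\alpha\le1$ has Property~\ref{p1}.
\end{lemma}

\begin{proof}
In each term of~\eqref{energy}, use $\sigma(f_i)/\sqrt{d_i}=\sigma(f_i/\sqrt{d_i})$ and $|\sigma(s)-\sigma(t)|\ge\alpha|s-t|$. The latter holds because both slopes of $\sigma$ are at least $\alpha$.
\end{proof}

By the \emph{standing hypotheses} we mean those of~\cite[Theorem~2]{ssz}, namely Properties~\ref{p1}--\ref{p3} together with
\[
\En(\HH0)>0,\qquad w:=\inf_\ell\sigma_r^2(\WW\ell)>0,\qquad \theta:=\inf_\ell\sigma_r^2(\TT\ell)>0 .
\]
Set
\begin{equation}\label{constants}
q=\alpha^2\lambda_{\min}^2\sigma_r^2(\cA)\,w,\qquad
\zeta=\alpha^2(1-\lambda_{\max})^2,\qquad
C=\frac{\zeta\theta}{1-q}\quad(\text{if }q<1).
\end{equation}
In the notation of~\cite{ssz}, $w=\overline\sigma_r(\mathbf{W})$, $\theta=\overline\sigma_r(\bm\Theta)$ and $q=\eta w$, so $C$ is exactly the constant claimed there.

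\begin{theorem}\label{main}
Assume the standing hypotheses.
\begin{enumerate}
\item[(a)] For every $\La$ and every $\ell\ge0$,
\[
\En(\HH{\ell+1})\ \ge\ \alpha^2\theta\,\En\big((\bI-\La)\HH0\big).
\]
The right side is positive whenever $\operatorname{rank}\HH0$ exceeds the number of components of $G$.
\item[(b)] Suppose that $\La$ is locally constant or, more generally, that for all $\ell$
\begin{equation}\label{scaling}
\En(\La\cA\HH\ell)\ge\lambda_{\min}^2\En(\cA\HH\ell),\qquad
\En\big((\bI-\La)\HH0\big)\ge(1-\lambda_{\max})^2\En(\HH0).
\end{equation}
If $q\ge1$, then $\En(\HH\ell)\to\infty$. If $q<1$, then for every $\ell\ge0$,
\[
\En(\HH\ell)\ \ge\ \big(C+(1-C)q^\ell\big)\,\En(\HH0).
\]
Thus $\liminf_\ell\En(\HH\ell)\ge C\,\En(\HH0)>0$, and~\eqref{claim} holds at every layer if $C\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Property~\ref{p1} to each column, drop the cross term by Property~\ref{p2}, and use Lemma~\ref{linear}(i):
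\begin{equation}\label{key}
\En(\HH{\ell+1})\ \ge\ \alpha^2\En(\XX\ell)+\alpha^2\En(\YY\ell)
\ \ge\ \alpha^2w\,\En(\La\cA\HH\ell)+\alpha^2\theta\,\En\big((\bI-\La)\HH0\big).
\end{equation}

(a) Discard the first term on the right. If the second is zero, the invertible matrix $\bI-\La$ maps the columns of $\HH0$ into the null space of $\cL$. Then $\operatorname{rank}\HH0$ is at most the number of components.

(b) For locally constant $\La$, the matrices $\La$ and $\bI-\La$ multiply the $(i,j)$ term of~\eqref{energy} by $\lambda_i^2$ and $(1-\lambda_i)^2$, so~\eqref{scaling} holds. Put $e_\ell=\En(\HH\ell)/\En(\HH0)$, so that $e_0=1$. By~\eqref{key}, \eqref{scaling} and Lemma~\ref{linear}(ii),
\begin{equation}\label{rec}
e_{\ell+1}\ \ge\ q\,e_\ell+\zeta\theta .
\end{equation}
If $q\ge1$, this gives $e_\ell\ge1+\ell\zeta\theta$. If $q<1$, it reads $e_{\ell+1}-C\ge q(e_\ell-C)$, so $e_\ell-C\ge q^\ell(1-C)$.
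\end{proof}

\subsection{Comparison with the Original Bound}

Part (a) shows that the recursion over layers is not needed to rule out oversmoothing. Since $\En(\XX\ell)$ can be discarded at once, (a) uses neither $w>0$, nor Lemma~\ref{linear}(ii), nor the last two conditions in Property~\ref{p3}. Part (b) contains all that the argument of~\cite{ssz} concludes once its scaling step is granted, because that argument also reaches $C$ only as $\ell\to\infty$. The condition $C\le1$ is automatic if $\alpha,w,\theta\le1$, as then $q+\zeta\theta\le\lambda_{\min}^2+(1-\lambda_{\max})^2\le1$.

\begin{remark}
For general $\La$, the constant $C$ survives up to an error proportional to $\omega=\max\{|\lambda_i-\lambda_j|:a_{ij}>0\}$. We use the identity behind the ground state transform (see, e.g.,~\cite{haeseler}),
\[
(\lambda_ix_i-\lambda_jx_j)^2=\lambda_i\lambda_j(x_i-x_j)^2+(\lambda_i-\lambda_j)(\lambda_ix_i^2-\lambda_jx_j^2).
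\]
Take $x_i=f_i/\sqrt{d_i}$ and sum with weights $a_{ij}/2$. The last term contributes $\sum_{i,j}a_{ij}(\lambda_i-\lambda_j)\lambda_ix_i^2\ge-\omega\|\vf\|_2^2$. Hence $\En(\La\vf)\ge\lambda_{\min}^2\En(\vf)-\omega\|\vf\|_2^2$, and likewise for $\bI-\La$. If $q<1$ and $\|\HH\ell\|_F\le R$ for all $\ell$, using these inequalities in place of~\eqref{scaling} gives
\[
\liminf_{\ell\to\infty}\En(\HH\ell)\ \ge\ C\,\En(\HH0)-\frac{\alpha^2(w+\theta)R^2}{1-q}\,\omega .
\]
\end{remark}

\section{Counterexamples}\label{sec:counter}

This section shows why~\eqref{claim} had to be changed. None of it is used in the proof of Theorem~\ref{main}. In every counterexample, $\sigma$ is the leaky ReLU of Lemma~\ref{leaky}, $\cA$ is invertible, and there is one feature, so the weights are nonzero scalars. Properties~\ref{p1} and~\ref{p3} therefore hold automatically.

\subsection{A Single Edge}

Let $G$ be one edge of weight $1$. Then $\cA$ swaps the two coordinates, $\sigma_r(\cA)=1$, and $\En(\vf)=(f_1-f_2)^2$. Write $\vu=(1,2)^\top$ and $\one=(1,1)^\top$.

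\begin{example}[The constant $C$ fails, and (a) is sharp]
Take $\La=\operatorname{diag}(\frac16,\frac13)$, $\HH0=\vu$, $\WW\ell=-2$ and $\TT\ell=2$. If $\HH\ell=\vu$, then $\XX\ell=-\frac23\one$ and $\YY\ell=(\frac53,\frac83)^\top$, whose sum is $\vu$. So $\HH\ell=\vu$ has energy $1$ for all $\ell$, and Property~\ref{p2} holds because $\cL\XX\ell=\mathbf{0}$. However, $q=\alpha^2/9$ and $C=16\alpha^2/(9-\alpha^2)$, which exceeds $1$ for $\alpha\ge\frac34$. For these slopes, \eqref{claim} fails at every layer and in the limit. For $\alpha=1$, the bound in Theorem~\ref{main}(a) equals $4(\frac56-\frac43)^2=1$ and is attained at every layer.
\end{example}

\begin{example}[The energy can vanish]\label{vanish}
Take any slope $\alpha$, $\La=\operatorname{diag}(\frac13,\frac23)$ and $\HH0=\vu$. Then
\[
\La\cA\vu=(\bI-\La)\vu=\tfrac23\one,\qquad \La\cA\one=\tfrac13\vu .
\]
Thus $\cL\YY\ell=\mathbf{0}$, and Property~\ref{p2} holds for all weights. Write $\HH\ell=x_\ell\vu+y_\ell\one$, so that $\En(\HH\ell)=x_\ell^2$ and $(x_0,y_0)=(1,0)$. We have
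\[
x_{\ell+1}=\tfrac13\WW\ell y_\ell,\qquad y_{\ell+1}=\tfrac23\big(\WW\ell x_\ell+\TT\ell\big)
\]
as long as both right sides are nonnegative, since $\sigma$ then acts as the identity.
\begin{enumerate}
\item[(i)] Let $\WW\ell=1$, and let $\TT\ell=-\frac29$ for $\ell\equiv3\pmod4$ and $\TT\ell=1$ otherwise. Then $y_\ell=3x_{\ell+1}$ and $x_{\ell+2}=\frac29(x_\ell+\TT\ell)$. The terms $x_0,x_2,\dots$ are positive, while $x_1,x_3,\dots$ alternate between $0$ and $\frac29$. The weights are bounded, and the energy is zero at every layer $\ell\equiv1\pmod4$.
\item[(ii)] Let $\WW\ell=3\cdot2^{\ell-1}$, and let $\TT1=\frac3{32}$ and $\TT\ell=\frac32(4^{-\ell-1}-1)$ for $\ell\ne1$. Then $(x_1,y_1)=(0,\frac14)$, and $(x_\ell,y_\ell)=(2^{-\ell},4^{-\ell})$ for $\ell\ge2$ by induction. The energy tends to zero exponentially.
\end{enumerate}
In both cases $w,\theta>0$ and $q\le\frac14$, so the standing hypotheses hold and $C>0$.
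\end{example}

\begin{example}[A correction at finite depth is needed even for static IRC]
Take $\alpha=1$, $\La=\frac12\bI$, $\HH0=(1,-1)^\top$, $\WW\ell=-1$ and $\TT\ell=9$. All $\XX\ell$ and $\YY\ell$ are positive multiples of $\HH0$, so Property~\ref{p2} holds. Here $\HH1=5\HH0$ has energy $25\,\En(\HH0)$, whereas $C=27$.
\end{example}

\subsection{General Graphs}

The failure does not depend on the small graph, on negative weights, or on the convention for self-loops.

\begin{proposition}
Let $\cA$ be invertible, let $\La$ not be locally constant, and let $\sigma$ be a leaky ReLU. For every $\varepsilon>0$, there are an input and positive weights that satisfy the standing hypotheses with $q<1$ and give $\En(\HH{\ell+1})\le\varepsilon\,C\,\En(\HH0)$ for all $\ell\ge0$.
\end{proposition}

\begin{proof}
Let $\vv=(\sqrt{d_1},\dots,\sqrt{d_n})^\top$, $\HH0=(\bI-\La)^{-1}\vv$, $\TT\ell=1$ and $\WW\ell=t\in(0,\frac12]$. Since $\La$ is not locally constant, $\En(\HH0)>0$. Property~\ref{p2} holds because $\YY\ell=\vv$ and $\cL\vv=\mathbf{0}$. All entries stay positive, so $\HH{\ell+1}=t\La\cA\HH\ell+\vv$. As $\|\vv\|_2\le\|\HH0\|_2$, induction gives $\|\HH\ell\|_2\le2\|\HH0\|_2$. Hence
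\[
\En(\HH{\ell+1})=t^2\En(\La\cA\HH\ell)\le8t^2\|\HH0\|_2^2 .
\]
Finally, $q\le\frac14$ and $C\ge\zeta$, and neither $\zeta$ nor $\HH0$ depends on $t$. Choose $t$ small enough.
\end{proof}

The unbounded weights in Example~\ref{vanish}(ii), on the other hand, cannot be avoided. The next result covers every $\La$ and every input of positive energy, including those for which the bound in Theorem~\ref{main}(a) is zero.

\begin{proposition}
Assume the standing hypotheses, $\sigma(0)=0$, and $\sup_\ell\|\WW\ell\|_2<\infty$. Then $\En(\HH\ell)$ does not converge to zero.
\end{proposition}

\begin{proof}
Suppose that it does. By~\eqref{key}, $\En((\bI-\La)\HH0)=0$ and $\En(\La\cA\HH\ell)\to0$. Choose a component $K$ that contributes positively to $\En(\HH0)$. It contributes nothing to $\En((\bI-\La)\HH0)$, so $\La$ is not constant on $K$.

The quadratic form $\En(\vf)+\En(\La\cA\vf)$ is positive definite on vectors supported on $K$. Indeed, $\En(\vf)=0$ forces $f_i=c\sqrt{d_i}$ on $K$, and then $\La\cA\vf=\La\vf$ has positive energy unless $c=0$. Summing over columns gives $\|\HH\ell_K\|_F\to0$, where the subscript selects the rows in $K$. Since the $\WW\ell$ are bounded, also $\|\XX\ell_K\|_F\to0$.

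Apply Property~\ref{p1} to the multiples of a coordinate vector of positive energy. Since $\sigma(0)=0$, this gives $|\sigma(x)|\ge\alpha|x|$ for all $x$. Therefore
\[
\|\YY\ell_K\|_F\le\alpha^{-1}\|\HH{\ell+1}_K\|_F+\|\XX\ell_K\|_F\to0 .
\]
But~\eqref{sv} gives $\|\YY\ell_K\|_F^2\ge\theta(1-\lambda_{\max})^2\|\HH0_K\|_F^2>0$ for all $\ell$, a contradiction.
\end{proof}

\section{Conclusion and Future Work}

Under the hypotheses of~\cite{ssz}, adaptive IRC retains a fixed fraction of the energy of the injected signal $(\bI-\La)\HH0$, and one layer suffices to see this. It need not retain any fraction of the energy of $\HH0$ itself. For locally constant strengths the two energies are comparable, and the original constant follows by subtracting the fixed point of a scalar recursion. Property~\ref{p2} remains an assumption on the whole trajectory. It would be useful to find conditions on the graph and the weights alone that imply it.

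\begin{thebibliography}{99}

\bibitem{cai} C.~Cai and Y.~Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.

\bibitem{gcnii} M.~Chen, Z.~Wei, Z.~Huang, B.~Ding, and Y.~Li. Simple and deep graph convolutional networks. In \emph{ICML}, 2020.

\bibitem{chen} Z.~Chen, Z.~Lin, S.~Chen, Y.~Polyanskiy, and P.~Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.

\bibitem{appnp} J.~Gasteiger, A.~Bojchevski, and S.~G\"unnemann. Predict then propagate: Graph neural networks meet personalized PageRank. In \emph{ICLR}, 2019.

\bibitem{haeseler} S.~Haeseler and M.~Keller. Generalized solutions and spectrum for Dirichlet forms on graphs. arXiv:1002.1040, 2010.

\bibitem{li} Q.~Li, Z.~Han, and X.-M.~Wu. Deeper insights into graph convolutional networks for semi-supervised learning. In \emph{AAAI}, 2018.

\bibitem{navuluru} S.~K.~Navuluru et al. Unifying graph neural networks through a common layer equation. arXiv:2608.16097, 2026.

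\bibitem{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. In \emph{ICLR}, 2020.

\bibitem{scholkemper} M.~Scholkemper, X.~Wu, A.~Jadbabaie, and M.~T.~Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. In \emph{ICLR}, 2025. arXiv:2406.02997.

\bibitem{ssz} M.~Shirzadi, A.~Safarpoor Dehkordi, and A.~N.~Zehmakan. Adaptive initial residual connections for GNNs with theoretical guarantees. arXiv:2511.06598, 2025.

\bibitem{wang} S.-H.~Wang, J.~Baker, C.~Hauck, and B.~Wang. Learning to control the smoothness of graph convolutional network features. arXiv:2410.14604, 2024.

\bibitem{xue} Y.~Xue, J.~Dai, Z.~Lu, Y.~Wu, and Y.~Jia. Residual hyperbolic graph convolution networks. arXiv:2412.03825, 2024.

\bibitem{zhou} K.~Zhou, X.~Huang, D.~Zha, R.~Chen, L.~Li, S.-H.~Choi, and X.~Hu. Dirichlet energy constrained learning for deep graph neural networks. arXiv:2107.02392, 2021.

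\end{thebibliography}

\end{document}
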